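# Sharp oracle inequalities for choosing a dynamic filter by prediction error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter of a dynamic filter is usually chosen by minimizing the one-step prediction error. We study the cost of this choice for an arbitrary predictable drift and conditionally sub-Gaussian noise of scale at most $v$. For $N$ arbitrary filters, with probability $1-\delta$, the root of the filtering error exceeds that of the ideal filter by at most $2v\sqrt{2\Gamma}$, up to a term that vanishes as $\Gamma\to\infty$. Here $\Gamma=\log(N/\delta)+\log\log(16+H)$, and $v^2H$ bounds the ideal error. We prove that no selection rule does better in the worst case: to first order when $\Gamma$ and $H/\Gamma$ are large, and up to a vanishing additive term when $H\ge(N\Gamma)^4$. For exponential smoothing from a common initial value, the whole continuum of decay rates can be searched over $T$ observations. When $H\le T$, the cost is at most of order $v\{\log(1/\delta)+\log\log T\}^{1/2}$, and this order is optimal for $1/T\le\delta\le1/4$.

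## 1. Introduction

A dynamic filter predicts each value of a time series from the preceding ones. It typically depends on a window, a decay rate or a model order, which must be chosen from the data. Cheng, Fan and Spokoiny [2] studied the choice $\widehat\lambda$ that minimizes the prediction error. They compared its filtering error $R(\widehat\lambda)$ with the smallest filtering error $R^*$ on the observed path. For $N$ filters and failure probability $\delta$, their Theorem 1 gives
$$
\sqrt{R(\widehat\lambda)}\le\sqrt{R^*}+3v\gamma,\qquad \gamma\approx\sqrt{2\log\{N(1+\log B)/\delta\}}. \tag{1}
$$
The bound holds on the event that certain quadratic variations lie in intervals $[\vartheta,\vartheta B]$ specified in advance. For a family of polynomial size in the sample length $T$, the remainder is of order $\sqrt{\log T}$.

Two questions arise. What is the smallest remainder that any selection rule can achieve? And must the remainder grow with the number of filters, for a family that is used in practice?

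We first remove the prespecified intervals and lower the constant from 3 to 2 (Theorem 1). This step is short, and rests on a standard mixture inequality for martingales [4, 8, 11]. The main point is that the resulting bound is final. Unless the ideal error is restricted to be small, no selection rule can lower the constant 2 or the contribution of $N$, of $\delta$ or of the iterated logarithm (Theorem 2).

The closest lower bound that we know is that of Rigollet and Tsybakov [10]. It gives the order of the cost of selection among nonrandom vectors. Nonrandom examples cannot give Theorem 2: for fixed $\delta$ and large ideal error, their cost is at most half of what we find. Our construction uses the freedom of a filter to react to past observations. All lower bounds in this paper concern rules that return one member of the family. Combinations of predictors can attain smaller remainders [3, 13].

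We answer the second question for exponential smoothing. The same selector may search all decay rates, and $\sqrt{\log T}$ then improves to $\sqrt{\log\log T}$ whenever the ideal error is polynomial in $T$ (Theorem 3). This order cannot be improved (Theorem 4).

Bounds free of the size of the family are known for ordered linear smoothers; see Kneip [9] and Bellec and Yang [1]. They concern symmetric smoothing matrices, a nonrandom mean and independent errors, and none of these is available here. Gijbels, Pope and Wand [7] studied the choice of the decay rate asymptotically for a smooth trend. Wang, Goude and Yao [12] recently combined finitely many forgetting rates for bounded data. We impose no smoothness, stationarity or boundedness on the drift.

Section 2 describes the model. Section 3 treats arbitrary finite families, and Section 4 treats exponential smoothing and volatility estimation.

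## 2. The filtering problem

Let $Y_1,\dots,Y_T$ be adapted to a filtration $(\mathcal F_t)$, with
$$
Y_t=f_t+\xi_t,\qquad \xi_t=v_t\varepsilon_t,\qquad 
\mathbf E[e^{u\varepsilon_t}\mid\mathcal F_{t-1}]\le e^{u^2/2}\quad(u\in\mathbb R). \tag{2}
$$
The drift $f_t$ and the scale $v_t\ge0$ are predictable. This is the exponential moment condition of [2], written in conditional, two-sided form, with its constant absorbed into $v_t$.

A *filter* is a predictable sequence $\widehat f_\lambda=(\widehat f_{t,\lambda})_{t\le T}$, indexed by $\lambda\in\Lambda$. A *selector* is a possibly randomized function of $Y_1,\dots,Y_T$ with values in $\Lambda$.

**Example 1** (*Finite families*). Moving averages with windows $1,\dots,N$ form a family of $N$ filters. So do recursively fitted autoregressions of orders $1,\dots,N$.

**Example 2** (*Exponential smoothing*). Given an $\mathcal F_0$-measurable initial value $g_0$, put
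$$
\widehat f_{1,\alpha}=g_0,\qquad \widehat f_{t+1,\alpha}=(1-\alpha)\widehat f_{t,\alpha}+\alpha Y_t,\qquad \alpha\in[0,1]. \tag{3}
$$
This is also the RiskMetrics recursion.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb R^T$, and set
$$
\ell(x)=\log\log(16+x).
$$
The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $0<\delta\le1/4$. In the proofs we rescale so that $v=1$.

## 3. Choice among arbitrary filters

### 3.1. Minimal prediction error

Define
$$
R(\lambda)=\|f-\widehat f_\lambda\|^2,\qquad R^*=R(\lambda^*)=\min_{\lambda\in\Lambda}R(\lambda),\qquad 
\widehat\lambda\in\operatorname*{argmin}_{\lambda\in\Lambda}\|Y-\widehat f_\lambda\|^2 .
$$
As in [2], the ideal parameter $\lambda^*$ is random. Write $r=\sqrt{R^*}$ and $\widehat r=\sqrt{R(\widehat\lambda)}$. Expanding the prediction errors of $\widehat\lambda$ and $\lambda^*$ gives
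$$
\widehat r^{\,2}-r^2\le2\langle\xi,\widehat f_{\widehat\lambda}-\widehat f_{\lambda^*}\rangle. \tag{4}
$$
We shall also use that, for $a,\eta>0$,
$$
\widehat r^{\,2}-r^2\le2a(\widehat r+r+\eta)\quad\Longrightarrow\quad\widehat r\le r+2a+\eta. \tag{5}
$$
Indeed, if the conclusion fails then $\widehat r+r>2a$, so that $(\widehat r-r)(\widehat r+r)>2a(\widehat r+r)+2a\eta$.

### 3.2. Properties of the selector

The following lemma is a form of the mixture bound of Robbins and Siegmund [11]; see also [4, 8]. We include a proof because we need the size of the second-order term. Put $z(x)=\sqrt{2x+20\log x}$ for $x\ge3$.

**Lemma 1.** *Assume (2). Let $(u_t)$ be predictable and $A\ge2$. With probability at least $1-e^{-A}$, for all $T$ and all $w>0$ with $w^2\ge\sum_{t\le T}u_t^2v_t^2$,*
$$
\sum_{t\le T}u_t\xi_t\le w\,z\big(A+\log(e+|\log w|)\big).
$$

**Proof.** Let $M_T=\sum_{t\le T}u_t\xi_t$ and $V_T^2=\sum_{t\le T}u_t^2v_t^2$. The function $p(y)=\{2(e+|y|)\log^2(e+|y|)\}^{-1}$ is a probability density on $\mathbb R$. By (2),
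$$
Z_T=\int\exp\big(e^yM_T-e^{2y}V_T^2/2\big)\,p(y)\,dy
$$
is a nonnegative supermartingale with $Z_0=1$. By the maximal inequality, $\sup_TZ_T\le e^A$ with probability at least $1-e^{-A}$.

Put $G=\log(e+|\log w|)$, $x=A+G\ge3$ and $z=z(x)$, so that $27\le z^2\le10x$. Suppose that $M_T>wz$ and $V_T\le w$. For $y=\log(z/w)-h$ with $0\le h\le1/z$, the exponent in $Z_T$ is at least
$$
\tfrac12z^2\{1-(1-e^{-h})^2\}\ge\tfrac12(z^2-1).
$$
For these $y$ we also have $e+|y|\le ze^G$ and $\log(e+|y|)\le2x$. Therefore
$$
Z_T\ge\frac{e^{x-1/2}x^{10}}{8z^2e^Gx^2}\ge\frac{x^7}{80\sqrt e}\,e^A>e^A. \qquad\blacksquare
$$

Let $V_\lambda^2=\sum_{t\le T}(f_t-\widehat f_{t,\lambda})^2v_t^2$. The condition $V_\lambda^2\le v^2R(\lambda)$ in the next theorem is the one used in [2]. It holds automatically when $v_t\le v$.

**Theorem 1.** *Assume (2), let $|\Lambda|=N\ge2$ and fix $v>0$. With probability at least $1-\delta$, for every $T$ such that $V_\lambda^2\le v^2R(\lambda)$ for all $\lambda$,*
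$$
\sqrt{R(\widehat\lambda)}\le\sqrt{R^*}+v\Big(2\sqrt{2\Gamma}+C\,\frac{\log\Gamma}{\sqrt\Gamma}\Big), \tag{6}
$$
*where $\Gamma=\log(N/\delta)+\ell(R^*/v^2)$.*

**Proof.** Apply Lemma 1 to the $2N$ sequences $\pm(\widehat f_\lambda-f)$, with $A=\log(2N/\delta)$. The lemma is uniform in $w$, so we may take $w=\sqrt{R(\lambda)}+1/\Gamma$.

For $\lambda\in\{\widehat\lambda,\lambda^*\}$ we have $1/\Gamma\le w\le\widehat r+1$, and hence $\log(e+|\log w|)\le\ell(\widehat r^{\,2})+\log(2\Gamma)$. For these two indices,
$$
|\langle\xi,\widehat f_\lambda-f\rangle|\le a\big(\sqrt{R(\lambda)}+1/\Gamma\big),\qquad 
a=z\big(\log(N/\delta)+\ell(\widehat r^{\,2})+\log(4\Gamma)\big).
$$
By (4) and (5), $\widehat r\le r+2a+2/\Gamma$.

Since $a\le C\sqrt{\Gamma+\widehat r}$, this first yields $\widehat r\le2r+C\Gamma$. Thus $\ell(\widehat r^{\,2})\le\ell(r^2)+C\log\Gamma$, and
$$
a\le z(\Gamma+C\log\Gamma)\le\sqrt{2\Gamma}+C\log\Gamma/\sqrt\Gamma. \qquad\blacksquare
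$$

If intervals $\vartheta\le V_\lambda^2\le\vartheta B$ are specified as in (1), one may instead apply Lemma 1 to $\pm(\widehat f_\lambda-f)/\sqrt\vartheta$ with $w=V_\lambda/\sqrt\vartheta$. On the event used in [2], this gives (6) with $\ell(B)$ in place of $\ell(R^*/v^2)$.

Exponential moments can be traded for a condition on the realized noise. Suppose only that $\varepsilon_t$ has conditional mean 0 and variance 1. Delyon's inequality $e^{x-x^2/6}\le1+x+x^2/3$, valid for all real $x$ [5], shows that $Z_T$ remains a supermartingale when $v_t^2$ is replaced by $v_t^2(\varepsilon_t^2+2)/3$. Theorem 1 then holds with the same replacement in $V_\lambda^2$.

### 3.3. Optimality among all selectors

Call a number $x$ *unavoidable* for $(N,\delta,H)$ if there are a length $T$ and $N$ filters, each a fixed function of the past observations, with the following property. For every selector $\check\lambda$ there is a nonrandom drift such that, under independent $N(0,v^2)$ noise, $R^*\le v^2H$ surely and
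$$
\mathbf P\Big(\sqrt{R(\check\lambda)}\ge\sqrt{R^*}+vx\Big)>\delta .
$$

**Theorem 2.** *Let $N\ge2$, $H\ge1$ and $\Gamma=\log(N/\delta)+\ell(H)$.*

*(a) If $H\ge(N\Gamma)^4$, then $2\sqrt{2\Gamma}-C\log\Gamma/\sqrt\Gamma$ is unavoidable.*

*(b) For every $\epsilon>0$ there is $C_\epsilon$ such that $(2-\epsilon)\sqrt{2\Gamma}$ is unavoidable whenever $\Gamma\ge C_\epsilon$ and $H\ge C_\epsilon\Gamma$.*

The filters in the proof wait for observations that hide or misrepresent the sign of the drift. At the last time point, the filters that did not bet on those observations disqualify themselves by a very poor prediction. Repeated trials at geometric scales are the classical source of iterated logarithms in sequential lower bounds; see Farrell [6].

**Proof.** *Step 1: the series.* Fix integers $n,K,m\ge1$ and $q\ge0$ with $2nm^q\le N$. Fix also $s,s_0\ge0$ and $Q\ge4$. Put
$$
S^2=s^2+qs_0^2,\qquad b_i=Q^i\sqrt{nK+m}\quad(0\le i\le K).
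$$
The time axis has three consecutive parts.

- The first consists of times $(i,j)$, $1\le i\le K$, $1\le j\le n$, in lexicographic order. The drift is $s\sigma_{ij}$.
- The second consists of $q$ blocks of $m$ times. The drift at position $k$ of block $p$ is $s_0\sigma'_{pk}$.
- The third is a single time with drift 0.

We draw all the signs $\sigma_{ij},\sigma'_{pk}$ independently and uniformly from $\{-1,1\}$. A probability exceeding $\delta$ under this prior exceeds $\delta$ for some fixed choice of the signs.

Call a time in the first part *ambiguous* if $s|Y_t|\le1/10$. Let $E$ be the event that an ambiguous time exists, and let $(I,J)$ be the first one. Off $E$, put $(I,J)=(K,n)$. Call a time in the second part *low* if $Y_t\le-1$.

*Step 2: the filters.* Index the filters by $\lambda=(j,\tau,k_1,\dots,k_q)$, with $j\le n$, $\tau=\pm1$ and $k_p\le m$. Repeat some of them if $2nm^q<N$.

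The filter $\lambda$ predicts $\tau b_is$ at time $(i,j)$ if no earlier time was ambiguous. It predicts $b_Is_0$ at position $k_p$ of block $p$. It predicts 0 elsewhere in the first two parts.

Call $\lambda$ a *survivor* if $j=J$ and position $k_p$ is low in every block $p$ that contains a low time. At the final time, survivors predict 0 and all other filters predict $3\sqrt H$. All these predictions depend only on past observations.

For a survivor,
$$
R(\lambda)=R_0-2s^2\tau\sum_{i=1}^{I}b_i\sigma_{iJ}-2b_Is_0^2\sum_{p=1}^q\sigma'_{pk_p}, \tag{7}
$$
where $R_0$ is the same for all survivors. Since $\|f\|\le b_0S$, survivors also satisfy
$$
\sqrt{R(\lambda)}\le S\sum_{i=0}^Ib_i\le(1+2/Q)\,b_IS. \tag{8}
$$

*Step 3: the loss of any selector.* Let $\pi=\{1-\Phi(-s_0-1)/2\}^m$, where $\Phi$ is the standard normal distribution function. This is the probability that a block contains no low time with positive sign. Assume that

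(i) $4b_K^2S^2\le H$;

(ii) $\mathbf P(E)\ge3.8\,\delta$;

(iii) either $q=0$ or $\pi+e^{-2s_0}\le1/(5Q)$.

We claim that $2S(1-4/Q)$ is then unavoidable. By (8) and (i), $R^*\le H$. A filter that is not a survivor has $\sqrt{R(\lambda)}-\sqrt{R^*}\ge2\sqrt H\ge2S$. We may therefore assume that $\check\lambda$ always returns a survivor.

Given all observations, the odds in favour of a positive sign at time $t$ are $e^{2sY_t}$ in the first part and $e^{2s_0Y_t}$ in the second. Hence, given $E$, the selected $\tau$ equals $-\sigma_{IJ}$ with probability at least $(1+e^{1/5})^{-1}>0.45$.

Call a block *exceptional* if it contains no low time with positive sign, or if the selected position is low and has positive sign. The event $E$ depends only on the first part. So, given $E$, the expected number of exceptional blocks is at most $q(\pi+e^{-2s_0})$. By (iii) and Markov's inequality, this number exceeds $2q/Q$ with conditional probability at most $0.1$. In every other block the selected position has negative sign, while some low position has positive sign.

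Thus, with probability at least $0.35\cdot3.8\,\delta>\delta$, the selected $\tau$ is wrong and at most $2q/Q$ blocks are exceptional. On this event, modify $\check\lambda$ by reversing $\tau$ and moving to a low positive position in each nonexceptional block. The result $\lambda'$ is a survivor, and (7) gives
$$
R(\check\lambda)-R(\lambda')\ge4(1-2/Q)\,b_IS^2 .
$$
Divide by $\sqrt{R(\check\lambda)}+\sqrt{R(\lambda')}$ and use (8). This proves the claim.

It remains to choose the parameters. If $s=0$, then $\mathbf P(E)=1$ and (ii) holds. If $s\ge1$, the times of the first part are ambiguous independently, each with probability at least $cs^{-1}e^{-s^2/2}$. Since $1-e^{-12\delta}\ge3.8\,\delta$ for $\delta\le1/4$, condition (ii) follows from
$$
nKe^{-s^2/2}\ge C_0s\delta \tag{9}
$$
for a suitable absolute constant $C_0$.

*Step 4: part (a).* We may assume that $\Gamma$ is large, since otherwise the asserted number is negative for large $C$. Take
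$$
q=0,\quad m=1,\quad n=\lfloor N/2\rfloor,\quad Q=\Gamma,\quad K=\Big\lfloor\frac{\log H}{4\log\Gamma}\Big\rfloor,\quad s^2=2\Gamma-2\log\Gamma .
$$
Then $K\ge1$ and $4b_K^2S^2\le8\sqrt H\,N\Gamma K\le8KH^{3/4}\le H$, which is (i). Also $nKe^{-s^2/2}\ge c\delta\Gamma/\log\Gamma$, which gives (9). Finally, $2s(1-4/\Gamma)\ge2\sqrt{2\Gamma}-C\log\Gamma/\sqrt\Gamma$.

*Step 5: part (b).* Fix $Q$, and let $C_Q$ denote constants that depend only on $Q$. Put $m=\lfloor\exp\{(1+1/Q)s_0^2/2\}\rfloor$. As $s_0\to\infty$ we have $m\Phi(-s_0-1)\to\infty$. We can thus fix $s_0$, depending only on $Q$, so that (iii) holds and $\log m\ge s_0^2/2$. Take
$$
n=1,\qquad q=\Big\lfloor\frac{\log(N/2)}{\log m}\Big\rfloor,\qquad K=\Big\lfloor\frac{\log(H/\Gamma)}{4\log Q}\Big\rfloor .
$$
If $K/\delta$ exceeds a sufficiently large $C_Q$, put $s^2=2(1-1/Q)\log(K/\delta)$, which satisfies (9). Otherwise put $s=0$.

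For $H/\Gamma\ge C_Q$ we have $1\le K\le\log(16+H)\le C_QK\Gamma$. Consequently
$$
2(1-1/Q)\Gamma-2\log\Gamma-C_Q\le S^2\le2\Gamma .
$$
Moreover $4b_K^2S^2\le8(K+m)\sqrt{H\Gamma}\le H$ when $H/\Gamma\ge C_Q$, which is (i). Choosing first $Q$ and then $C_\epsilon$ large gives $2S(1-4/Q)\ge(2-\epsilon)\sqrt{2\Gamma}$. ∎

Theorems 1 and 2 identify the best remainder over models with $R^*\le v^2H$. It is $2v\sqrt{2\Gamma}$ up to an additive $O(v\log\Gamma/\sqrt\Gamma)$ in case (a), and to first order in case (b). The series in (b) has length $O_\epsilon(\log N+\log H)$, so the conclusion applies also to families much larger than the sample. We make no optimality claim when $H=O(\Gamma)$.

The dependence of the filters on the data is essential. Suppose that the drift and the filters are nonrandom and $v_t\le1$. Then $\lambda^*$ is nonrandom, and (4) gives, with probability $1-\delta$,
$$
\widehat r^{\,2}-r^2\le2\widehat r\sqrt{2\log(2N/\delta)}+2r\sqrt{2\log(2/\delta)}.
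$$
For fixed $\delta$ and $r^2\gg\log N\to\infty$, the remainder is then at most $(1+o(1))\sqrt{2\log N}$. This has half the constant of Theorem 2 and no iterated logarithm.

## 4. Applications to exponential smoothing and volatility estimation

### 4.1. Choice among all decay rates

We now take the family (3), with $\Lambda=[0,1]$. A coarse grid does not approximate its ideal filter. For example, if $f=\widehat f_\alpha$ and the noise is independent $N(0,v^2)$, then $R^*=0$, while (10) below gives $\mathbf ER(\beta)\ge(T-1)v^2(\beta-\alpha)^2$. An adequate grid therefore has polynomial size, and on such a grid both (1) and Theorem 1 have remainders of order $\sqrt{\log T}$ or more. The next theorem avoids this loss.

**Theorem 3.** *Assume (2) with $v_t\le v$, and fix $T$. Let $\widehat\lambda$ minimize the prediction error of the filters (3) over $[0,1]$, and let $R^*=\min_{\alpha\in[0,1]}R(\alpha)$. Then (6) holds with probability at least $1-\delta$, with*
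$$
\Gamma=\log(1/\delta)+3\,\ell(T+R^*/v^2).
$$

The proof discretizes the *directions* of the differences between filters. These vary slowly with the logarithm of the decay rate, whatever the data are.

**Proof.** *Step 1: differences of filters.* Let $L$ be the lag operator on $\mathbb R^T$, with $(Lx)_1=0$. Put
$$
D_\alpha=\{\mathrm{Id}-(1-\alpha)L\}^{-1},\qquad\bar\alpha=\max(\alpha,1/T),\qquad W_\alpha=\bar\alpha LD_\alpha .
$$
These matrices are lower triangular and commute. Since $D_\alpha=\sum_{k<T}(1-\alpha)^kL^k$, the operator norms satisfy $\|D_\alpha\|\le1/\bar\alpha$ and $\|W_\alpha\|\le1$.

With $X_t=Y_t-g_0$, the recursion (3) reads $\widehat f_\alpha-g_0=\alpha LD_\alpha X$. Hence $Y-\widehat f_\alpha=(\mathrm{Id}-L)D_\alpha X$, and
$$
\widehat f_\beta-\widehat f_\alpha=(\beta-\alpha)u_{\alpha\beta},\qquad 
u_{\alpha\beta}=D_\alpha D_\beta(\mathrm{Id}-L)LX=LD_\beta(Y-\widehat f_\alpha). \tag{10}
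$$

*Step 2: a series expansion.* For an integer $Q\ge2$, let $\mathcal G_Q$ consist of the points $i/(QT)$ with $0\le i<Q$, and the points $(1+1/Q)^i/T\le1$ with $i\ge0$. Then $|\mathcal G_Q|\le2Q\log(eT)$. Any $\alpha,\beta\in[0,1]$ can be written as
$$
\alpha=\alpha_0+x\bar\alpha_0,\qquad\beta=\beta_0+y\bar\beta_0,\qquad\alpha_0,\beta_0\in\mathcal G_Q,\quad0\le x,y\le1/Q .
$$
We have $D_{\alpha_0}=(\mathrm{Id}+xW_{\alpha_0})D_\alpha$, and likewise for $\beta$. It follows that
$$
u_{\alpha\beta}=\sum_{i,j\ge0}(-x)^i(-y)^j\,W_{\alpha_0}^iW_{\beta_0}^ju_{\alpha_0\beta_0},\qquad 
\|u_{\alpha_0\beta_0}\|\le(1+1/Q)^2\|u_{\alpha\beta}\|. \tag{11}
$$
Each sequence $W_{\alpha_0}^iW_{\beta_0}^ju_{\alpha_0\beta_0}$ is predictable, and its norm is at most $\|u_{\alpha_0\beta_0}\|$.

*Step 3: the probability bound.* Apply Lemma 1 to all these sequences and their negatives, for all $Q\ge2$, $\alpha_0,\beta_0\in\mathcal G_Q$ and $i,j\ge0$. Use
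$$
A=\log\{64Q^4\log^2(eT)/\delta\}+i+j .
$$
The failure probabilities sum to at most
$$
\frac\delta8(1-e^{-1})^{-2}\sum_{Q\ge2}Q^{-2}<\frac\delta2 .
$$
Also $\max_t|\xi_t|\le\sqrt{2\log(4T/\delta)}$ with probability at least $1-\delta/2$. We work on the intersection of these events.

*Step 4: conclusion.* Take $\alpha=\lambda^*$, $\beta=\widehat\lambda$, $Q=\lceil\Gamma\rceil$ and $w=\|u_{\alpha_0\beta_0}\|+1/\Gamma$. The last expression in (10) shows that
$$
\|u_{\alpha\beta}\|\le T\big\{r+\sqrt{2T\log(4T/\delta)}\big\}.
$$
By (11), therefore, $\log(e+|\log w|)\le\ell(T+r^2)+C\log\Gamma$.

Put $a=z(\Gamma+C\log\Gamma)$. Since $z(t+k)\le(1+k)z(t)$ for $t\ge3$ and $k\ge0$, Lemma 1 gives
$$
|\langle\xi,W_{\alpha_0}^iW_{\beta_0}^ju_{\alpha_0\beta_0}\rangle|\le(1+i+j)\,aw .
$$
Summing the series in (11) yields $|\langle\xi,u_{\alpha\beta}\rangle|\le(1-1/Q)^{-4}aw$. Multiply by $|\beta-\alpha|\le1$ and use (10) and (11). This gives
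$$
|\langle\xi,\widehat f_\beta-\widehat f_\alpha\rangle|
\le(1+C/\Gamma)\,a\,\big(\|\widehat f_\beta-\widehat f_\alpha\|+1/\Gamma\big).
$$
Since $\|\widehat f_\beta-\widehat f_\alpha\|\le\widehat r+r$, the result follows from (4) and (5). ∎

The proof uses the recursion (3), with errors counted from its first step. It does not cover moving averages, for which Theorem 1 remains our bound.

### 4.2. Necessity of the iterated logarithm

The filters of Theorem 2 were built for the purpose. The iterated logarithm is also necessary for exponential smoothing itself.

**Theorem 4.** *Let $T$ exceed an absolute constant, let $1/T\le\delta\le1/4$, and take $g_0=0$ in (3). For every selector $\check\alpha\in[0,1]$ there is a model (2), with independent standard normal $\varepsilon_t$ and $v_t\in\{0,v\}$, in which $R^*\le v^2T$ surely and*
$$
\mathbf P\Big(\sqrt{R(\check\alpha)}\ge\sqrt{R^*}+\frac v8\sqrt{\log(1/\delta)+\log\log T}\Big)>\delta .
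$$

**Proof.** Put
$$
Q=\log^3T,\quad K=\Big\lfloor\frac{\log T}{4\log Q}\Big\rfloor,\quad\Delta=\Big\lfloor\frac T{K+2}\Big\rfloor,\quad s^2=\log(K/\delta),\quad b_i=Q^i .
$$
For large $T$ we have $b_K\le T^{1/4}$, $\Delta\ge\sqrt T$ and $s^2K^2\le Q$.

Draw independent uniform signs $\sigma_1,\dots,\sigma_K$. Round $i$ has drift $b_i$ and no noise at time $i\Delta$. It has drift $b_i+s\sigma_i$ and unit noise at time $i\Delta+1$. Let $\eta_i=Y_{i\Delta+1}-b_i$. The rounds stop after the first index $I$ with $s|\eta_I|\le1/10$. At all other times $f_t=v_t=0$. Thus $R^*\le R(0)=\|f\|^2\le T$.

Condition (9) holds with $n=1$, so $I$ exists with probability at least $3.8\,\delta$. The probability that some $|\eta_i|$ exceeds $5s$ is at most $2Ke^{-8s^2}\le\delta/10$. Suppose that $I$ exists and that all $|\eta_i|\le5s$.

Write $\theta=1-\alpha$, and let $\mathbf 1_t$ be the $t$-th coordinate vector. Then $f-\widehat f_\alpha=\sum_{i\le I}(b_ie_i+\zeta_i)$, where
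$$
e_i=(\mathrm{Id}-\alpha LD_\alpha)(\mathbf 1_{i\Delta}+\mathbf 1_{i\Delta+1}),\qquad 
\zeta_i=s\sigma_i\mathbf 1_{i\Delta+1}-\eta_i\,\alpha LD_\alpha\mathbf 1_{i\Delta+1}.
$$
Starting at time $i\Delta$, the entries of $e_i$ are
$$
1,\quad\theta,\quad-(1-\theta^2),\quad-(1-\theta^2)\theta,\quad-(1-\theta^2)\theta^2,\ \dots
$$
Their absolute values sum to at most 4. Since $(1-\theta)\theta^k\le1/k$, we have, uniformly in $\alpha$ and for $i<j$,
$$
\|e_i\|^2=2+O(1/\Delta),\qquad\langle e_i,e_j\rangle=O(1/\Delta),\qquad\langle\zeta_i,e_j\rangle=O(s/\Delta).
$$
Also $\|\zeta_i\|\le6s$ and $\langle e_I,\zeta_I\rangle=s\sigma_I\theta+O(1)$.

Expand the squared norm of $f-\widehat f_\alpha$, using $\sum_{i<I}b_i\le2b_I/Q$ and $s^2K^2\le Q\le b_I\le\Delta$. Uniformly in $\alpha\in[0,1]$,
$$
R(\alpha)=2\sum_{i\le I}b_i^2+2b_Is\sigma_I(1-\alpha)+O(b_I). \tag{12}
$$
In particular $R(\alpha)\le4b_I^2$ for large $T$.

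Say that the selector errs if $\sigma_I=1$ and $\check\alpha\le1/2$, or if $\sigma_I=-1$ and $\check\alpha>1/2$. Given observations for which $I$ exists, each value of $\sigma_I$ has probability at least $0.45$. Hence the selector errs and (12) holds with probability at least $(0.45\cdot3.8-0.1)\delta>\delta$.

On this event, comparison with $\alpha=1$ or $\alpha=0$ gives $R(\check\alpha)-R^*\ge b_I(s-C)$. Therefore
$$
\sqrt{R(\check\alpha)}-\sqrt{R^*}\ge(s-C)/4\ge s/5 .
$$
For large $T$, $s^2\ge\{\log(1/\delta)+\log\log T\}/2$. Fixing a suitable choice of the signs completes the proof. ∎

For $R^*\le v^2T$ and $1/T\le\delta\le1/4$, Theorems 3 and 4 determine the order of the best remainder. We have not determined its constant.

### 4.3. Volatility estimation

Let an asset have returns $\sigma_tZ_t$, where $0\le\sigma_t\le v$ is predictable and $Z_t$ is standard normal given the past. Following the power transformations used in [2], take $Y_t=|\sigma_tZ_t|$. By Gaussian concentration for Lipschitz functions, (2) holds with
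$$
f_t=\sqrt{2/\pi}\,\sigma_t,\qquad v_t=\sigma_t,\qquad\varepsilon_t=|Z_t|-\sqrt{2/\pi}.
$$
Theorem 3 thus applies to exponential smoothing of absolute returns. If $0\le g_0\le v$, then $R^*\le R(0)\le v^2T$. With probability at least $1-\delta$, the fitted decay rate therefore satisfies
$$
\sqrt{R(\widehat\lambda)}\le\min_{\alpha\in[0,1]}\sqrt{R(\alpha)}+Cv\sqrt{\log(1/\delta)+\ell(T)} .
$$
Apart from the bound $\sigma_t\le v$, no model for the dynamics of the volatility is needed.
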